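# A DICTIONARY-INDEPENDENT LOWER BOUND FOR NON-STATIONARY BLIND DEMODULATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In non-stationary blind demodulation, $J$ out of $M$ dictionary atoms are multiplied by different unknown waveforms from a known $K$-dimensional subspace and then summed. Existing guarantees for $\ell_{2,1}$ norm minimization use at least order $KJ\log M$ samples, while unstructured measurements need only order $KJ+J\log(eM/J)$. We prove that no non-adaptive dictionary closes this gap for the low-pass subspace, or for polynomials sampled at distinct nodes. Order $KJ\log(eM/J)$ samples are necessary for each of three goals: uniform exact recovery by $\ell_{2,1}$ norm minimization when $J\ge2$, existence of the usual dual certificate, and $\ell_{2,1}$-stable recovery by any decoder. A suitable dictionary attains this order. The result follows from a lower bound for every subspace, expressed through the pointwise powers of other subspaces that it contains. The obstruction is algebraic. In the noiseless setting, we construct subspaces arbitrarily close to the low-pass one for which a designed dictionary attains the additive rate.

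*Index Terms*— Blind demodulation, block sparsity, lower bounds, Schur products, Toeplitz matrices

## 1. INTRODUCTION

### 1.1. Motivation

Xie, Wakin and Tang [1, 2] study the observation

$$y=\sum_{j=1}^M c_j\,\mathrm{diag}(Bh_j)\,a_j\in\mathbb C^N. \tag{1.1}$$

The dictionary $A=[a_1\ \cdots\ a_M]$ and the matrix $B\in\mathbb C^{N\times K}$, with $B^HB=I_K$, are known. The vectors $h_j$ and the coefficients $c_j$ are unknown, and at most $J$ of the coefficients are non-zero. For a Gaussian dictionary with $N<M$, they construct a dual certificate for $\ell_{2,1}$ norm minimization with high probability when

$$N\gtrsim \mu_{max}^2\,KJ\log M\,\log^2N,\qquad \mu_{max}=\sqrt N\max_{n,k}|B_{nk}|. \tag{1.2}$$

Their experiments use the *low-pass subspace*, for which $B$ consists of the first $K$ columns of the unitary DFT matrix and $\mu_{max}=1$.

The unknowns form a block-sparse vector, which an unstructured matrix can sense with $O(KJ+J\log(eM/J))$ measurements [5]. Is the product $KJ\log M$ in (1.2) due to the analysis, the Gaussian dictionary, the convex program, or the model itself? The question matters when the atoms are signature sequences that a designer may choose.

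A low-pass waveform can concentrate on a $1/K$ fraction of the samples, which suggests that the product is unavoidable. Concentration does not settle the question, however. A designed dictionary can make the measurements nearly dependent, and a decoder can then extract information from their small differences. We show that this works for some subspaces arbitrarily close to the low-pass one, and never for the low-pass subspace itself.

### 1.2. Contributions and Related Work

We associate with every subspace an algebraic parameter $\Gamma\in[1,K]$. For the recovery guarantees defined in Section 2, we prove that every non-adaptive dictionary requires

$$N\gtrsim KJ+\Gamma J\log(eM/J).$$

For low-pass and polynomial subspaces, $\Gamma\ge K/16$ and the bound is attained. The same lower bound follows for every matrix made of Toeplitz blocks. We also show that the dependence on $\Gamma$ is optimal, and that an arbitrarily small perturbation of the subspace can remove the obstruction.

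The guarantees in [1–4] all contain the product $KJ\log M$. To our knowledge, the best earlier lower bounds that apply to an arbitrary dictionary are the additive bounds for general linear measurements [6, 7]. Multiplicative bounds are known for two special structures. For block diagonal measurements, one places the signal in a single channel [8, 9]. The closest work is that of Cevher, Kapralov, Scarlett and Zandieh [10], who prove an $\Omega(KJ\log(M/J))$ bound for $\ell_2/\ell_2$ block-sparse recovery from non-adaptive Fourier samples. In our notation, their result concerns the low-pass subspace with a subsampled Fourier dictionary, and its proof uses time-localized signals. Our theorem allows any dictionary and any subspace, and it also covers $\ell_{2,1}$ guarantees.

Several tools are borrowed. Superimposing codewords at geometric scales is due to Do Ba, Indyk, Price and Woodruff [11], and the comparison with a Gaussian channel follows [12]. The quotient norm argument comes from [13], and our choice of basis is Lewis's change of density [14]. Pointwise powers of subspaces are familiar in coding theory [15]. The new step is to *remodulate* one observation by many different windows, which forces it to solve many recovery problems at once. We construct these windows from dimension counts alone.

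Section 2 defines the guarantees and the parameter, and Section 3 states the theorems. Sections 4 and 5 contain the proofs, and Section 6 concludes.

## 2. PROBLEM FORMULATION

Let $\odot$ denote the pointwise product, and let $\mathcal B$ be the range of $B$. With $x_j=c_jh_j$ and $X=[x_1\ \cdots\ x_M]\in\mathbb C^{K\times M}$, the model reads

$$y=\mathcal L(X):=\sum_{j=1}^M(Bx_j)\odot a_j .$$

Write $\|X\|_{2,p}$ for the $\ell_p$ norm of the vector of column norms. A matrix is *$J$-sparse* if it has at most $J$ non-zero columns, and $\sigma_J(X)_p$ is the $\ell_{2,p}$ distance from $X$ to the $J$-sparse matrices. The map $\mathrm{sign}(\cdot)$ normalizes each non-zero column. The program in [1] is

$$\underset{X}{\text{minimize}}\ \|X\|_{2,1}\quad\text{subject to }\mathcal L(X)=y. \tag{2.1}$$

Throughout, $1\le J\le M$, logarithms are natural, and $c,C$ denote positive universal constants. The dictionary $A\in\mathbb C^{N\times M}$ may have any distribution. It may depend on $B$, but not on the signal. We consider three guarantees.

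**(U) Uniform exact recovery.** Here $A$ is deterministic and $J\ge2$. Every $J$-sparse $X_0$ is a minimizer of (2.1) with $y=\mathcal L(X_0)$.

**(D) Dual certificate.** For each fixed $X_0$ with support $T$ of size $J$, the following holds with probability at least $1/2$. The map $\mathcal L$ is injective on matrices supported on $T$, and some $Y$ in the range of $\mathcal L^*$ satisfies

$$\|Y_T-\mathrm{sign}(X_{0,T})\|_{2,\infty}\le\tfrac14,\qquad \|Y_{T^C}\|_{2,\infty}\le\tfrac12. \tag{2.2}$$

**(S$_p$) Stable recovery with factor $\Lambda\ge1$, for $p\in\{1,2\}$.** There is a measurable decoder $\Delta$ such that, for each fixed $X$, with probability at least $1/2$,

$$\|\Delta(A,\mathcal L(X))-X\|_{2,p}\le\Lambda\,\sigma_J(X)_p .$$

The conditions of [1, Proposition 2], through which (1.2) is proved, imply the event in (D). Indeed, their isometry condition gives injectivity and $\gamma\ge\|\mathcal L\|\ge1/\sqrt2$, so their tolerance $1/(4\sqrt2\gamma)$ is at most $1/4$.

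For a subspace $\mathcal F\subseteq\mathbb C^N$, the *Schur power* $\mathcal F^{\odot m}$ is the span of all pointwise products of $m$ elements of $\mathcal F$. Define

$$\Gamma_p=\max\left\{\frac{(\dim\mathcal F)^2}{\dim\mathcal F^{\odot 4/p}}:\ \mathcal F\ne\{0\},\ \mathcal F^{\odot 4/p}\subseteq\mathcal B\right\}. \tag{2.3}$$

Thus $\Gamma_1$ involves fourth powers and $\Gamma_2$ involves squares.

We call $\mathcal B$ a *polynomial subspace* if $\mathcal B=\{(\alpha_nq(\zeta_n))_{n=1}^N:\deg q<K\}$ for distinct nodes $\zeta_n\in\mathbb C$ and non-zero weights $\alpha_n$. The low-pass subspace is the case where the nodes are the $N$-th roots of unity and the weights are equal.

**Proposition 1.** *Let $p\in\{1,2\}$.*

*(a) Every subspace satisfies $1\le\Gamma_p\le K$.*

*(b) If $\mathcal B$ contains $\ell$ non-zero vectors with disjoint supports, then $\Gamma_p\ge\ell$.*

*(c) Every polynomial subspace satisfies $\Gamma_p\ge K/16$.*

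*Proof.* Put $m=4/p$. For (b), let $\mathcal F$ be spanned by entrywise $m$-th roots of the $\ell$ vectors. Then $\mathcal F^{\odot m}$ is the span of the original vectors, and both spaces have dimension $\ell$. Taking $\ell=1$ gives the lower bound in (a).

Any $\mathcal F$ contains a vector $u$ that is non-zero at every coordinate where some element of $\mathcal F$ is non-zero. Multiplication by $u^{\odot(m-1)}$ embeds $\mathcal F$ in $\mathcal F^{\odot m}$. Hence $\dim\mathcal F\le\dim\mathcal F^{\odot m}\le K$ in (2.3), which completes (a).

For (c), take $\mathcal F=\{(\alpha_n^{1/m}q(\zeta_n))_n:\deg q\le(K-1)/m\}$. It has dimension $\lceil K/m\rceil$, and $\mathcal F^{\odot m}\subseteq\mathcal B$. □

## 3. MAIN RESULTS

Theorem 3.1 is the general lower bound, and Theorem 3.2 determines the optimal rate for polynomial subspaces. Theorems 3.3 and 3.4 show that the bound is sharp in $\Gamma_1$ and that it depends on exact algebraic structure.

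We call $A$ *good* for $B$ if

$$\|H\|_F\le\frac{1}{4\sqrt J}\|H\|_{2,1}\quad\text{for all }H\in\ker\mathcal L. \tag{3.1}$$

By Lemma 5.1, a good dictionary satisfies (D) and (S$_1$) with $\Lambda=4$, and (2.1) recovers every $J$-sparse matrix uniquely.

**Theorem 3.1.** *(Every subspace and dictionary) Suppose $B^HB=I_K$ and $A$ has at most $N_0$ non-zero rows almost surely; one may always take $N_0=N$. If (U) or (D) holds, then*

$$N_0\ge\max\{KJ,\ c\,\Gamma_1J\log(eM/J)\}. \tag{3.2}$$

*If (S$_p$) holds with factor $\Lambda$, then*

$$N_0\ge\max\{KJ,\ c\,\Lambda^{-p}\,\Gamma_pJ\log(eM/J)\}. \tag{3.3}$$

**Theorem 3.2.** *(Polynomial subspaces and Toeplitz blocks)*

*(a) For a polynomial subspace and any dictionary, (U) or (D) implies $N\ge cKJ\log(eM/J)$, and (S$_p$) implies $N\ge c\Lambda^{-p}KJ\log(eM/J)$.*

*(b) If $N\ge CKJ\log(eM/J)$, every polynomial subspace has a good real dictionary.*

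*(c) The bounds in (a) also hold when $\mathcal L$ is replaced by $X\mapsto\sum_j\Psi_jx_j$, where the $\Psi_j$ are arbitrary $N\times K$ Toeplitz matrices, possibly random in (D) and (S$_p$).*

**Theorem 3.3.** *(Sharpness in $\Gamma_1$) If $\ell$ divides $K$ and $N\ge C(KJ+\ell J\log(eM/J))$, then some $K$-dimensional subspace of $\mathbb C^N$ with $\Gamma_1\ge\ell$ has a good real dictionary.*

**Theorem 3.4.** *(Perturbed low-pass subspaces) Let $B_0$ be the low-pass matrix, and suppose $N\ge C(KJ+J\log(eM/J))$. There are matrices $B_\epsilon$ with orthonormal columns, tending to $B_0$ as $\epsilon\to0$, with the following properties.*

*(a) One real dictionary is good for $B_\epsilon$ for all sufficiently small $\epsilon>0$.*

*(b) Suppose also that $J\ge2$, $N\le M$ and $N<cKJ\log(eM/J)$. Then the probability that a standard Gaussian dictionary satisfies (U) for $B_\epsilon$ tends to zero as $\epsilon\to0$.*

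Consider the low-pass subspace with, say, $J\le\sqrt M$. Theorem 3.2 shows that $\log^2N$ is the only factor in (1.2) that can be removed while keeping a dual certificate or stable recovery. This remains true if the dictionary and the decoder are both redesigned.

The two thresholds in Theorem 3.4 differ by a factor of order $\min\{K,\log(eM/J)\}$. Consequently, the multiplicative bound for all dictionaries cannot be deduced from a quantity that is continuous in $B$, such as $\mu_{max}$. The construction uses differences of size $\epsilon$, and we claim no robustness to measurement noise for it.

Some requirement beyond identifiability is needed in Theorem 3.1. For a polynomial subspace, repeating each row of a $2J\times M$ Vandermonde matrix $K$ times identifies all $J$-sparse matrices from $2KJ$ samples. We also make no claim about exact recovery of one fixed signal without the margin in (2.2).

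The main step toward Theorem 3.1 is the following statement about identifying a support.

**Proposition 2.** *Let $p\in\{1,2\}$ and $\beta>0$. Let $\mathcal Z\subseteq\{0,1\}^M$ consist of at least $2^8$ vectors, each with $s$ ones. Suppose that for every unit vector $h\in\mathbb C^K$ there is a measurable rule $\psi_h$ such that*

$$\mathbb P_A\big(\psi_h(A,\mathcal L(hz^T+W))=z\big)\ge\tfrac12 \tag{3.4}$$

*for all fixed $z\in\mathcal Z$ and $W$ with $\|W\|_{2,p}^p\le\beta s$. Then*

$$N_0\ge\frac{\beta\,\Gamma_p}{512}\log|\mathcal Z|.$$

## 4. PROOF OF THEOREM 3.1

### 4.1. Constructing the Windows

We first find a random waveform whose product with itself is large and whose product with an independent copy is small.

**Lemma 4.1.** *There are a subspace $\mathcal G$ with $\mathcal G^{\odot2}\subseteq\mathcal B$ and a symmetric random vector $f\in\mathcal G$, taking finitely many values, such that for an independent copy $f'$,*

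$$\|f\odot f\|_2=1,\qquad \mathbb E\|f\odot f'\|_2^p\le 8/\Gamma_p. \tag{4.1}$$

*Proof.* Let $\mathcal F$ attain (2.3). Put $\mathcal G=\mathcal F^{\odot2/p}$, $\mathcal E=\mathcal F^{\odot4/p}$, $k=\dim\mathcal F$ and $d=\dim\mathcal E$, so that $\Gamma_p=k^2/d$.

Let $P$ be the orthogonal projector onto $\mathcal E$, and set $\lambda_n=\|Pe_n\|_2^2$. Then $\sum_n\lambda_n=d$. The coordinates with $\lambda_n=0$ are exactly those on which $\mathcal F$ vanishes, and we omit them. With $w_n=\lambda_n^{1-p/2}$, every $b\in\mathcal E$ satisfies

$$|b(n)|\le\lambda_n^{1/2}\|b\|_2,\qquad \|b\|_2^p\le\sum_nw_n|b(n)|^p. \tag{4.2}$$

The first inequality follows from $b(n)=\langle b,Pe_n\rangle$. The second is an identity for $p=2$. For $p=1$, it is the triangle inequality applied to $b=\sum_nb(n)Pe_n$.

For a matrix $V$ with $k$ columns in $\mathcal F$, let $v_n$ be the $n$-th column of $V^H$. Choose $V$ to maximize $\det(V^HV)$ on the compact set where $\sum_nw_n\|v_n\|_2^4=1$. The maximum is positive, so the columns of $V$ span $\mathcal F$ and every $v_n$ is non-zero. This $V$ also maximizes the scale-invariant function

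$$\log\det(V^HV)-\frac k2\log\sum_nw_n\|v_n\|_2^4 .$$

Replace $V$ by $V(I+\tau Z)$ with $Z$ Hermitian, and differentiate at $\tau=0$. This gives $\mathrm{Tr}\,Z=k\sum_nw_n\|v_n\|_2^2\,v_n^HZv_n$. Therefore

$$\sum_nw_n\|v_n\|_2^2\,v_nv_n^H=\frac1kI_k. \tag{4.3}$$

Define a probability distribution on the coordinates, and a vector for each coordinate, by

$$\pi_t=w_t\|v_t\|_2^4,\qquad g_t=\big(Vv_t/\|v_t\|_2\big)^{\odot2/p}\in\mathcal G .$$

Since $|g_t(n)|^p=|v_n^Hv_t|^2/\|v_t\|_2^2$, equation (4.3) gives $\sum_t\pi_t|g_t(n)|^p=\|v_n\|_2^2/k$. The second inequality in (4.2) now yields

$$\sum_{t,t'}\pi_t\pi_{t'}\|g_t\odot g_{t'}\|_2^p\le\sum_nw_n\frac{\|v_n\|_2^4}{k^2}=\frac1{k^2}. \tag{4.4}$$

The first inequality in (4.2), applied at coordinate $t$, yields

$$\|g_t\odot g_t\|_2^p\ge\frac{\|v_t\|_2^4}{\lambda_t^{p/2}}=\frac{\pi_t}{\lambda_t}. \tag{4.5}$$

The coordinates with $\pi_t<\lambda_t/(2d)$ have total probability at most $1/2$. Draw $t$ from $\pi$ conditioned on the remaining coordinates, and set $f=\pm g_t/\|g_t\odot g_t\|_2^{1/2}$ with an independent fair sign. Conditioning increases the average in (4.4) by a factor of at most $4$. By (4.5), normalization increases it by a factor of at most $2d$. Thus $\mathbb E\|f\odot f'\|_2^p\le8d/k^2$. □

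### 4.2. Proof of Proposition 2

For any $U=[u_1\ \cdots\ u_M]\in\mathbb C^{N\times M}$, define $\mathcal A(U)=\sum_ju_j\odot a_j$. Then $\mathcal L(X)=\mathcal A(BX)$. Whatever the dictionary, we have the remodulation identity

$$f\odot\mathcal A(U)=\mathcal A(\mathrm{diag}(f)U). \tag{4.6}$$

*A layered observation.* Let $\Xi$ have $M$ independent columns, each a standard complex Gaussian vector in $\mathcal G$. Choose $r\in(0,1)$ and $\delta>0$ so that

$$r^{-p}=1+\frac{32}{\beta\Gamma_p},\qquad \delta^p\,\mathbb E\|\mathrm{diag}(f)\Xi\|_{2,p}^p\le\frac{\beta s}4 ,$$

where $f$ is the window of Lemma 4.1, independent of $\Xi$. Fix an integer $L$. Let $f_1,\dots,f_L$ be copies of $f$, and let $z_1,\dots,z_L$ be uniform on $\mathcal Z$. Take these variables, $\Xi$ and $A$ to be mutually independent. Set

$$U=\sum_{i=1}^Lr^if_iz_i^T+\delta r^L\Xi,\qquad y=\mathcal A(U).$$

We bound the mutual information $\mathcal I=I(z_1,\dots,z_L;y\mid A,f_1,\dots,f_L)$ from both sides.

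*Lower bound.* Suppose that $A$, all the windows, and $z_1,\dots,z_{i-1}$ are known. From $y$, we can subtract the first $i-1$ layers and multiply pointwise by $r^{-i}f_i$. By (4.6), the result is $\mathcal A((f_i\odot f_i)z_i^T+E_i)$, where

$$E_i=\sum_{l>i}r^{l-i}(f_i\odot f_l)z_l^T+\delta r^{L-i}\mathrm{diag}(f_i)\Xi .$$

All the columns involved lie in $\mathcal B$. The result therefore equals $\mathcal L(h_iz_i^T+W_i)$, where $h_i=B^H(f_i\odot f_i)$ is a unit vector and $W_i=B^HE_i$ has the same column norms as $E_i$. By (4.1),

$$\mathbb E\|W_i\|_{2,p}^p\le\frac{8s}{\Gamma_p}\cdot\frac{r^p}{1-r^p}+\frac{\beta s}4=\frac{\beta s}2 .$$

For $p=1$, this uses the triangle inequality. For $p=2$, the cross terms vanish because, given $f_i$, the summands of $E_i$ are independent and centered.

Markov's inequality gives $\|W_i\|_{2,p}^p\le\beta s$ with probability at least $1/2$. Since $(h_i,z_i,W_i)$ is independent of $A$, (3.4) shows that $\psi_{h_i}$ returns $z_i$ with probability at least $1/4$. Fano's inequality gives

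$$I(z_i;y\mid A,f_1,\dots,f_L,z_1,\dots,z_{i-1})\ge\tfrac14\log|\mathcal Z|-\log2\ge\tfrac18\log|\mathcal Z| .$$

By the chain rule,

$$\mathcal I\ge\frac L8\log|\mathcal Z|. \tag{4.7}$$

*Upper bound.* Fix $A$ and the windows. Within the space of matrices with columns in $\mathcal G$, let $\Pi$ project onto the orthogonal complement of the kernel of $\mathcal A$. Its rank is at most $N_0$, and $y$ is a function of $\Pi U$.

The vector $\Pi U$ is a signal plus independent white complex Gaussian noise of variance $\delta^2r^{2L}$. The signal has norm at most $R=\sqrt s\max\|f\|_2/(1-r)$. The capacity formula for the complex Gaussian channel gives

$$\mathcal I\le N_0\log\big(1+R^2\delta^{-2}r^{-2L}\big). \tag{4.8}$$

None of $R$, $\delta$ and $r$ depends on $L$. Combining (4.7) and (4.8), dividing by $L$ and letting $L\to\infty$, we obtain

$$\frac18\log|\mathcal Z|\le2N_0\log\frac1r=\frac{2N_0}p\log\Big(1+\frac{32}{\beta\Gamma_p}\Big)\le\frac{64N_0}{\beta\Gamma_p}.\qquad\square$$

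### 4.3. From Recovery to Identification

*The bound $N_0\ge KJ$.* Under (D), this follows from injectivity. Under (U), a non-zero $J$-sparse element of $\ker\mathcal L$ would fail to be a minimizer, so injectivity on each support holds again.

Under (S$_p$), let $X$ be standard complex Gaussian on $J$ fixed columns, independently of $A$. The decoder must return $X$ exactly with probability at least $1/2$. If $N_0<KJ$, the conditional law of $X$ given $(A,\mathcal L(X))$ has no atoms, so this probability is zero.

Since $\Gamma_p\le K$, this proves the theorem when $M<2^{40}J$. Assume from now on that $M\ge2^{40}J$.

*The codebook.* Put $s=\lfloor J/2\rfloor$ under (U), and $s=J$ otherwise. Let $Q=\lfloor M/s\rfloor\ge2^{40}$. Take $s$ disjoint groups of $Q$ indices, and consider the $Q^s$ binary vectors that select one index from each group. Each of them shares more than $s/4$ ones with at most $2^sQ^{3s/4}$ of these vectors, itself included.

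Greedy selection gives a set $\mathcal Z$ with pairwise overlaps at most $s/4$ and

$$|\mathcal Z|\ge2^{-s}Q^{s/4}\ge Q^{s/5}\ge2^8 .$$

In particular, $\log|\mathcal Z|\ge cJ\log(eM/J)$. For a unit vector $h$ and distinct $z,z'\in\mathcal Z$,

$$\|h(z-z')^T\|_{2,p}^p\ge3s/2. \tag{4.9}$$

It remains to supply a rule satisfying (3.4) for $y=\mathcal L(hz^T+W)$.

*Case (S$_p$).* Take $\beta=(4\Lambda)^{-p}$. Since $\sigma_J(hz^T+W)_p\le\|W\|_{2,p}$, with probability at least $1/2$ we have

$$\|\Delta(A,y)-hz^T\|_{2,p}\le(\Lambda+1)\|W\|_{2,p}\le s^{1/p}/2 .$$

By (4.9), choosing the $z'$ for which $hz'^T$ is nearest to $\Delta(A,y)$ returns $z$.

*Case (U).* Take $p=1$ and $\beta=1/2$. Equip the range of $\mathcal L$ with the quotient norm $\|v\|_{\mathcal L}=\min\{\|X\|_{2,1}:\mathcal L(X)=v\}$. The matrices $h(z-z')^T$ are $J$-sparse. By (U) and (4.9), the points $\mathcal L(hz'^T)$ are at mutual distance at least $3s/2$. Since $\|\mathcal L(W)\|_{\mathcal L}\le s/2$, the point nearest to $y$ identifies $z$.

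*Case (D).* Take $p=1$ and $\beta=1/50$. For each $z'$ such that $hz'^T$ has a certificate (2.2), let $q_{z'}$ be the vector of least norm for which $\mathcal L^*(q_{z'})$ is such a certificate. This choice is semialgebraic in $A$, hence measurable. Among these $z'$, return one that maximizes the score $\mathrm{Re}\langle y,q_{z'}\rangle$. If there are none, return any codeword.

With probability at least $1/2$, the true $z$ has a certificate. Every column of a certificate has norm at most $5/4$, so the score of $z$ is at least

$$\tfrac34s-\tfrac54\beta s=0.725\,s .$$

Any other candidate overlaps $z$ in at most $s/4$ positions, so its score is at most

$$\tfrac54\cdot\tfrac s4+\tfrac12\cdot\tfrac{3s}4+\tfrac54\beta s=0.7125\,s .$$

Thus the rule returns $z$.

In each case, Proposition 2 gives the required bound. □

## 5. PROOFS OF THEOREMS 3.2–3.4

### 5.1. Two Standard Lemmas

**Lemma 5.1.** *If (3.1) holds, then for every $X$, each minimizer $\hat X$ of (2.1) with $y=\mathcal L(X)$ satisfies $\|\hat X-X\|_{2,1}\le4\sigma_J(X)_1$. Moreover, (D) holds.*

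*Proof.* For $H\in\ker\mathcal L$ and $|T|\le J$, (3.1) gives $\|H_T\|_{2,1}\le\frac14\|H\|_{2,1}$. Take $H=\hat X-X$, and let $T$ index the $J$ largest columns of $X$. Minimality gives $\|H_{T^C}\|_{2,1}\le\|H_T\|_{2,1}+2\sigma_J(X)_1$. Hence $\|H\|_{2,1}\le\frac12\|H\|_{2,1}+2\sigma_J(X)_1$, which is the first claim.

Now let $T$ be the support of $X_0$. On the kernel we have $\|H_T\|_{2,1}\le\frac13\|H_{T^C}\|_{2,1}$. This proves injectivity on $T$. It also shows that $H_{T^C}\mapsto-\langle H_T,\mathrm{sign}(X_{0,T})\rangle$, for $H\in\ker\mathcal L$, is a well-defined functional of norm at most $1/3$.

By the Hahn–Banach theorem, this functional is represented by a matrix $Y_{T^C}$ with $\|Y_{T^C}\|_{2,\infty}\le1/3$. Set $Y_T=\mathrm{sign}(X_{0,T})$. Then $Y$ is orthogonal to $\ker\mathcal L$, so it lies in the range of $\mathcal L^*$. □

We also use a stacking property. Suppose $H$ is a vertical stack of matrices $H_i$, with columns $h_{ij}$, and $\|H_i\|_F\le\rho\|H_i\|_{2,1}$ for each $i$. Minkowski's inequality gives

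$$\|H\|_F\le\rho\Big(\sum_i\Big(\sum_j\|h_{ij}\|_2\Big)^2\Big)^{1/2}\le\rho\|H\|_{2,1}. \tag{5.1}$$

The next lemma is a routine empirical process estimate in the style of [16].

**Lemma 5.2.** *If $m\ge CJ(k+\log(eM/J))$, there are $G\in\mathbb R^{m\times k}$ of condition number at most $2$ and $A_0\in\mathbb R^{m\times M}$, with rows $g_n^T$ and $u_n^T$, such that every $H\in\mathbb C^{k\times M}$ with $g_n^THu_n=0$ for all $n$ satisfies*

$$\|H\|_F\le\|H\|_{2,1}/(8\sqrt J).$$

*Proof.* By (5.1), applied to real and imaginary parts, it suffices to treat real $H$. Draw $G$ and $A_0$ with independent standard Gaussian entries. Let $\mathcal C$ be the set of real $H$ with $\|H\|_F=1$ and $\|H\|_{2,1}\le8\sqrt J$. For $H\in\mathcal C$, Jensen's inequality gives

$$\mathbb E|g_n^THu_n|=\sqrt{2/\pi}\ \mathbb E\|Hu_n\|_2\ge2/\pi .$$

Symmetrization and contraction [17] give

$$\mathbb E\sup_{H\in\mathcal C}\Big|\sum_n\big(|g_n^THu_n|-\mathbb E|g_n^THu_n|\big)\Big|\le4\,\mathbb E\sup_{H\in\mathcal C}|\langle G^TA_0,H\rangle|. \tag{5.2}$$

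Condition on $G$. By Gaussian concentration, each column $q_j$ of $G^TA_0$ satisfies $\mathbb P(\|q_j\|_2>\|G\|(\sqrt k+t))\le e^{-t^2/2}$. Put $\tau=\|G\|(\sqrt k+\sqrt{2\log(M/J)})$. Integrating the tail gives $\mathbb E(\|q_j\|_2-\tau)_+^2\le2\|G\|^2J/M$. For $H\in\mathcal C$,

$$|\langle G^TA_0,H\rangle|\le8\sqrt J\,\tau+\Big(\sum_j(\|q_j\|_2-\tau)_+^2\Big)^{1/2}.$$

Since $\mathbb E\|G\|\le2\sqrt m$, the right side of (5.2) is $O\big(\sqrt{mJ(k+\log(eM/J))}\big)$.

For large $C$, Markov's inequality shows that the supremum on the left of (5.2) is less than $2m/\pi$ with probability at least $3/4$. On this event, no $H\in\mathcal C$ has all its measurements equal to zero. Finally, the singular values of $G$ lie within $\sqrt k+3$ of $\sqrt m$ with probability at least $1-2e^{-9/2}$. For large $C$, this gives condition number at most $2$, and the two events intersect. □

### 5.2. Proof of Theorem 3.2

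Part (a) follows from Theorem 3.1 and Proposition 1(c).

For (b), apply Lemma 5.2 with $k=1$ and $m=\lfloor N/K\rfloor$. Every $x\in\ker A_0$ then satisfies $\|x\|_2\le\|x\|_1/(8\sqrt J)$. Form $A$ by repeating each row $u_n^T$ of $A_0$ exactly $K$ times and padding with zero rows.

If $\mathcal L(H)=0$, then $Hu_n$ is annihilated by $K$ distinct rows of $B$. These rows are independent, because a non-zero polynomial of degree less than $K$ has fewer than $K$ roots. Hence $Hu_n=0$ for all $n$, so every row of $H$ lies in $\ker A_0$. Now (5.1) gives (3.1).

For (c), put $N'=N+K-1$. Each $\Psi_j$ is the upper left corner of an $N'\times N'$ circulant matrix. Diagonalizing these circulants by the DFT gives

$$\sum_j\Psi_jx_j=\Theta\,\mathcal L(X),$$

where $\Theta$ is a fixed matrix and $\mathcal L$ uses the low-pass subspace of $\mathbb C^{N'}$ with some dictionary. Each of (U), (D) and (S$_p$) passes from $\Theta\mathcal L$ to $\mathcal L$, so (a) applies to $N'$. The rank argument at the start of Section 4.3 gives $N\ge KJ$, and therefore $N'\le2N$. □

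### 5.3. Proof of Theorem 3.3

Apply Lemma 5.2 with $k=K/\ell$ and $m=\lfloor N/\ell\rfloor$. The matrix $S=(G^TG)^{-1/2}$ has condition number at most $2$. Let $B$ be block diagonal with $\ell$ copies of $GS$, and let $A$ be a vertical stack of $\ell$ copies of $A_0$. Pad both with zero rows. Then $B^HB=I_K$, and Proposition 1(b) gives $\Gamma_1\ge\ell$.

Split $H\in\ker\mathcal L$ into $\ell$ blocks $H_i$ of $k$ rows. Lemma 5.2 applies to each $SH_i$, so $\|H_i\|_F\le\|H_i\|_{2,1}/(4\sqrt J)$. Now (5.1) gives (3.1). □

### 5.4. Proof of Theorem 3.4

Let $m=\lfloor N/4\rfloor$. For large $C$ we have $K\le N/4$, so $N-m\ge2m+K$. Take $G$ and $A_0$ from Lemma 5.2 with $k=K$. Let $\zeta_1,\dots,\zeta_N$ be the roots of unity that define $B_0$.

Interpolate each column of $A_0$ at $\zeta_1,\dots,\zeta_m$ by a polynomial of degree less than $m$. Evaluate the real part of this polynomial at all $N$ nodes. This gives a real dictionary $A$ whose first $m$ rows are $A_0$ and whose columns are trigonometric polynomials with frequencies in $[-m,m]$.

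Let $\tilde G$ be $G$ padded with zero rows, and define

$$B_\epsilon=(B_0+\epsilon\tilde G)S_\epsilon,\qquad S_\epsilon=\big((B_0+\epsilon\tilde G)^H(B_0+\epsilon\tilde G)\big)^{-1/2}.$$

For small $\epsilon$, the columns of $B_\epsilon$ are orthonormal. Moreover, $S_\epsilon\to I$ and $B_\epsilon\to B_0$. Write $\mathcal L_\epsilon$ for the operator associated with $B_\epsilon$.

(a) Suppose $\epsilon>0$ and $\mathcal L_\epsilon(H)=0$. Put $H'=S_\epsilon H$. Since $\tilde G$ vanishes on the last $N-m$ rows, $\mathcal L_0(H')$ vanishes on those coordinates.

The entries of $\mathcal L_0(H')$ have the form $\zeta_n^{-m}q(\zeta_n)$ for a polynomial $q$ of degree less than $2m+K$. This polynomial has at least $N-m\ge2m+K$ roots, so $\mathcal L_0(H')=0$. The first $m$ equations of $\mathcal L_\epsilon(H)=0$ then reduce to

$$\epsilon\,g_n^TH'u_n=0,\qquad n=1,\dots,m .$$

Lemma 5.2 applies to $H'$. Once $S_\epsilon$ has condition number at most $2$, we obtain (3.1) for $H$.

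(b) Now let $A$ be Gaussian. Almost surely it has rank $N$, and then $\mathcal L_0$ is onto because the first column of $B_0$ is constant. Fix such an $A$. By Theorem 3.2(a), (U) fails for $B_0$. Thus there are a $J$-sparse $X_0$ and a matrix $X_1$ with $\mathcal L_0(X_1)=\mathcal L_0(X_0)$ and $\|X_1\|_{2,1}<\|X_0\|_{2,1}$.

For small $\epsilon$, the operator $\mathcal L_\epsilon$ is onto and its pseudoinverse stays bounded. The matrix

$$X_1+\mathcal L_\epsilon^\dagger\mathcal L_\epsilon(X_0-X_1)$$

has the same image as $X_0$ under $\mathcal L_\epsilon$, and it tends to $X_1$. Hence (U) fails for all sufficiently small $\epsilon$, depending on $A$. Dominated convergence completes the proof. □

## 6. CONCLUSION

For low-pass and polynomial subspaces, the best non-adaptive dictionary needs $\Theta(KJ\log(eM/J))$ samples for uniform $\ell_{2,1}$ recovery with $J\ge2$, for a dual certificate, or for $\ell_{2,1}$-stable recovery. The reason is that an observation can be remodulated without leaving the model. The parameters $\Gamma_p$ quantify this effect for any subspace, and an arbitrarily small perturbation can remove it. We do not know whether the fourth power in $\Gamma_1$ can be replaced by a square, as it can for Euclidean stability.

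## 7. REFERENCES

[1] Y. Xie, M. B. Wakin, and G. Tang, "Sparse recovery and non-stationary blind demodulation," in *Proc. IEEE ICASSP*, 2019.

[2] Y. Xie, M. B. Wakin, and G. Tang, "Simultaneous sparse recovery and blind demodulation," arXiv:1902.05023, 2019.

[3] S. Ling and T. Strohmer, "Self-calibration and biconvex compressive sensing," *Inverse Problems*, vol. 31, 115002, 2015.

[4] A. Flinth, "Sparse blind deconvolution and demixing through $\ell_{1,2}$-minimization," *Advances in Computational Mathematics*, vol. 44, pp. 1–21, 2018.

[5] R. G. Baraniuk, V. Cevher, M. F. Duarte, and C. Hegde, "Model-based compressive sensing," *IEEE Transactions on Information Theory*, vol. 56, 2010.

[6] U. Ayaz, S. Dirksen, and H. Rauhut, "Uniform recovery of fusion frame structured sparse signals," arXiv:1407.7680, 2014.

[7] S. Dirksen and T. Ullrich, "Gelfand numbers related to structured sparsity and Besov space embeddings with small mixed smoothness," *Journal of Complexity*, vol. 48, 2018.

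[8] E. van den Berg and M. P. Friedlander, "Theoretical and empirical results for recovery from multiple measurements," *IEEE Transactions on Information Theory*, vol. 56, 2010.

[9] N. Koep, A. Behboodi, and R. Mathar, "The restricted isometry property of block diagonal matrices for group-sparse signal recovery," arXiv:1901.06214, 2019.

[10] V. Cevher, M. Kapralov, J. Scarlett, and A. Zandieh, "An adaptive sublinear-time block sparse Fourier transform," in *Proc. STOC*, 2017.

[11] K. Do Ba, P. Indyk, E. Price, and D. P. Woodruff, "Lower bounds for sparse recovery," in *Proc. SODA*, 2010.

[12] E. Price and D. P. Woodruff, "$(1+\epsilon)$-approximate sparse recovery," in *Proc. FOCS*, 2011.

[13] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, "The Gelfand widths of $\ell_p$-balls for $0<p\le1$," *Journal of Complexity*, vol. 26, 2010.

[14] D. R. Lewis, "Finite dimensional subspaces of $L_p$," *Studia Mathematica*, vol. 63, 1978.

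[15] H. Randriambololona, "On products and powers of linear codes under componentwise multiplication," *Contemporary Mathematics*, vol. 637, 2015.

[16] J. A. Tropp, "Convex recovery of a structured signal from independent random linear measurements," in *Sampling Theory, a Renaissance*, Birkhäuser, 2015.

[17] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.
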